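\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\F}{\mathscr F}

\begin{document}

\title{A Short Proof of the Constant-Scaling Small-Gain Criterion for LPV Systems with Uncertain Varying Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tasoujian, Salavati, Grigoriadis, and Franchek gave a linear matrix inequality (LMI) criterion for the asymptotic stability and induced $\mathcal L_2$-norm of linear parameter-varying (LPV) systems whose delay varies about a nominal value. Its main ingredient is an operator bound of Shustin and Fridman, obtained by a geometric case analysis and an induction. We prove that bound in a few lines, with the same constant and for all delay rates at once, by observing that two translated sets are disjoint. For a constant scaling matrix, the criterion then follows from one integration of the LMI. The state-feedback condition follows when its slack matrix is also constant. The original statements allow the scaling matrix to depend on the parameter, and in that generality they are false: we give a two-state system that satisfies their hypotheses and has a nonzero periodic solution.
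\end{abstract}

\section{Introduction}

The delay in a feedback loop is seldom known exactly, and it often changes during operation. A common model is a constant nominal delay $\tau_n$ plus a perturbation of size at most $\mu\le\tau_n$, whose derivative is at most $\nu_\tau$. The actual and the nominal delayed states then differ by an integral of $\dot x$ over a moving interval. Input-output stability criteria for this model depend on a bound $\mu\sqrt{\F(\nu_\tau)}$ for the $\mathcal L_2$-norm of that integral operator.

For $\nu_\tau<1$, the value $\F=1$ is found in \cite{Gu}. In \cite{FS}, it was extended to $\nu_\tau=1$, and $\F=2$ was obtained for unrestricted rates. Shustin and Fridman \cite{SF} replaced these values by a continuous function that increases from $1$ to $7/4$. Their proof, as given in the preprint version, uses Riesz--Thorin interpolation to reach an area estimate for a plane region. For finite rates, it reduces to smooth perturbations with simple zeros, treats the cases of no zero and one zero, and removes further zeros in pairs by deforming the region through several configurations. Unrestricted rates are treated separately.

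The work in \cite{TSGF} carried this approach to linear parameter-varying (LPV) systems. Its main result, \cite[Theorem~1]{TSGF}, is a linear matrix inequality (LMI) criterion for stability and performance. The proof quotes the bound of \cite{SF} and combines it with the scaled small-gain theorem, a Lyapunov--Krasovskii functional (LKF), Jensen's inequality, and the descriptor method \cite{Fridman}. Recent studies use dynamic multipliers \cite{Wu} or other uncertainty operators \cite{TTSP}, and arrive at different conditions.

This paper gives a self-contained proof of the criterion of \cite{TSGF} with a constant scaling matrix $S$. The new step is a disjointness argument that replaces all of the geometric analysis in \cite{SF}. The function $\F$ and the area to be estimated are those of \cite{SF}. The other steps are standard. The weighted Cauchy--Schwarz inequality used below is Schur's test \cite{Schur}. Integrating an LMI against integral bounds is the usual dissipation argument for integral quadratic constraints; see \cite{PS} for delayed LPV systems and \cite{ZKT} for the relation between LKF and scaled small-gain conditions.

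The restriction on $S$ is a correction to \cite{TSGF}. The theorem printed there allows $S=S(\rho)$. Its proof, however, writes $S=\mathbb X\T\mathbb X$ and moves $\mathbb X$ through the delay integral, which treats $\mathbb X$ as constant. We show that the statement with an arbitrary $S(\rho)$ is false. The rest of that theorem is kept in full, including the parameter-dependent Lyapunov and slack matrices and the value of $\F$ at every rate.

Throughout, $\|x\|$ is the Euclidean norm, $\|x\|_M^2=x\T Mx$ for $M\succ0$, and $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal L_2$ and supremum norms of a signal. We write $\mathbb S^n_{++}$ for the symmetric positive definite $n\times n$ matrices, $\star$ for a block determined by symmetry, and $|E|$ for the Lebesgue measure of $E\subset\mathbb R$.

Section~\ref{sec:problem} proves the operator bound, the analysis theorem, and its state-feedback consequence. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes.

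\section{Problem Statement}\label{sec:problem}

\subsection{Stability and $\mathcal L_2$-Gain Analysis under Delay Uncertainty}

The system under study is
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=Ax(t)+A_\tau x(t-\tau(t))+B_1w(t)+B_2u(t),\\
z(t)&=C_1x(t)+C_{1,\tau}x(t-\tau(t))+D_{11}w(t)+D_{12}u(t),
\end{aligned}
\qquad t\ge0,
\end{equation}
with state $x(t)\in\mathbb R^n$, control $u(t)\in\mathbb R^{n_u}$, and disturbance $w\in\mathcal L_2$. The coefficients are continuous functions of a parameter $\rho$ in a compact set $\mathscr P\subset\mathbb R^{n_s}$. They are evaluated along an absolutely continuous trajectory $\rho(t)\in\mathscr P$ with $|\dot\rho_i|\le\nu_i<\infty$. The delay is measurable and satisfies
\begin{gather}
\tau(t)=\tau_n+\eta(t),\qquad |\eta(t)|\le\mu\le\tau_n,\label{eq:size}\\
\eta(t)-\eta(s)\le\nu_\tau(t-s)\quad\text{for } s<t.\label{eq:rate}
\end{gather}
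The value $\nu_\tau=\infty$ stands for an unknown rate. By the mean value theorem, \eqref{eq:rate} covers the differentiable delays $\tau(\rho(t))$ with $\dot\tau\le\nu_\tau$ considered in \cite{TSGF}. The initial history $\phi$ is continuous on $[-2\tau_n,0]$. For $t\ge0$, solutions are locally absolutely continuous and satisfy \eqref{eq:sys} almost everywhere.

Two properties are required for every admissible $\rho$ and $\tau$:
\begin{itemize}
\item \emph{Asymptotic stability:} if $w=0$, then $x(t)\to0$ and $\|x\|_\infty\le c\|\phi\|_\infty$, with $c$ independent of $\phi$, $\rho$, and $\tau$.
\item \emph{Induced $\mathcal L_2$-norm less than $\gamma$:} if $\phi=0$, then $\|z\|_2\le\gamma'\|w\|_2$, with $\gamma'<\gamma$ independent of $w$, $\rho$, and $\tau$.
\end{itemize}

The constant of \cite{SF} and \cite{TSGF} is
\[
\F=\F(\nu_\tau)=
\begin{cases}
1,&\nu_\tau\le1,\\
(2\nu_\tau-1)/\nu_\tau,&1<\nu_\tau<2,\\
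(7\nu_\tau-8)/(4\nu_\tau-4),&2\le\nu_\tau<\infty,\\
7/4,&\nu_\tau=\infty.
\end{cases}
\]
Its four branches are values of a single integral:
\begin{equation}\label{eq:F}
\F=\int_0^1\min\{2,\,1+2\theta r\}\,dr,\qquad \theta=1-\frac1{\max\{1,\nu_\tau\}}.
\end{equation}
Indeed, the integral equals $1+\theta$ for $\theta\le1/2$ and $2-1/(4\theta)$ for $\theta\ge1/2$.

\begin{lemma}[Shustin--Fridman bound]\label{lem}
Let $\eta:\mathbb R\to[-\mu,\mu]$ be measurable and satisfy \eqref{eq:rate}. Let $I(t)$ be the open interval between $t-\eta(t)$ and $t$. Then every measurable $f\ge0$ satisfies
\[
\int_{\mathbb R}\Big(\int_{I(t)}f(s)\,ds\Big)^2dt\le\mu^2\F(\nu_\tau)\int_{\mathbb R}f(s)^2\,ds.
\]
\end{lemma}

\begin{proof}
The case $\mu=0$ is trivial, so we rescale time to make $\mu=1$. We may also assume $\nu_\tau\ge1$, so that $1-\theta=1/\nu_\tau$. Put $m(s)=|\{t:s\in I(t)\}|$. For an interval $J$ of length at most $1$ and for $0<r<1$, let
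\[
E_r^+=\{s\in J:\eta(s+r)>r\},\qquad E_r^-=\{s\in J:\eta(s-r)<-r\}.
\]
Thus $E_r^\pm$ is the set of $s\in J$ with $s\in I(s\pm r)$.

The translates $E_r^++\theta r$ and $E_r^--\theta r$ are disjoint. At a common point $a$ we would have
\[
\eta(a+r/\nu_\tau)>r\qquad\text{and}\qquad\eta(a-r/\nu_\tau)<-r,
\]
which contradicts \eqref{eq:rate} if $\nu_\tau<\infty$ and reads $r<\eta(a)<-r$ if $\nu_\tau=\infty$. Both translates lie in $(J+\theta r)\cup(J-\theta r)$, a set of measure at most $\min\{2,1+2\theta r\}$. By Tonelli's theorem and \eqref{eq:F},
\begin{equation}\label{eq:area}
\int_Jm(s)\,ds=\int_0^1\big(|E_r^+|+|E_r^-|\big)\,dr\le\F.
\end{equation}

For $\delta>0$, the Cauchy--Schwarz inequality and \eqref{eq:area} with $J=I(t)$ give
\[
\Big(\int_{I(t)}f\Big)^2\le\int_{I(t)}(m+\delta)\int_{I(t)}\frac{f^2}{m+\delta}\le(\F+\delta)\int_{I(t)}\frac{f^2}{m+\delta}.
\]
The integral over $t$ of the right side is $(\F+\delta)\int f^2m/(m+\delta)\le(\F+\delta)\int f^2$. Now let $\delta\to0$.
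\end{proof}

The next statement is \cite[Theorem~1]{TSGF} with $S$ constant. The size $2n$ printed there for $Q$ and $R$ is read as $n$, as the LMI requires.

\begin{theorem}\label{thm:1}
Let $P:\mathscr P\to\mathbb S^n_{++}$ be continuously differentiable, let $Q,R,S\in\mathbb S^n_{++}$ be constant, let $V_1,V_2,V_3:\mathscr P\to\mathbb R^{n\times n}$, and let $\gamma>0$. Suppose that, for all $\rho\in\mathscr P$ and $|\dot\rho_i|\le\nu_i$,
\begin{equation}\label{eq:lmi}
M=\begin{bmatrix}
M_{11}&P-V_1\T+A\T V_2&R+V_1\T A_\tau+A\T V_3&\mu V_1\T A_\tau&V_1\T B_1&C_1\T\\
\star&M_{22}&V_2\T A_\tau-V_3&\mu V_2\T A_\tau&V_2\T B_1&0\\
\star&\star&M_{33}&\mu V_3\T A_\tau&V_3\T B_1&C_{1,\tau}\T\\
\star&\star&\star&-S&0&\mu C_{1,\tau}\T\\
\star&\star&\star&\star&-\gamma^2I&D_{11}\T\\
\star&\star&\star&\star&\star&-I
\end{bmatrix}\prec0,
\end{equation}
where $\dot P=\sum_i\dot\rho_i\,\partial P/\partial\rho_i$ and
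\begin{align*}
M_{11}&=\dot P-R+Q+V_1\T A+A\T V_1,\\
M_{22}&=\tau_n^2R+\F(\nu_\tau)S-V_2\T-V_2,\\
M_{33}&=-R-Q+V_3\T A_\tau+A_\tau\T V_3.
\end{align*}
Then the system \eqref{eq:sys}--\eqref{eq:rate} with $u=0$ is asymptotically stable and has induced $\mathcal L_2$-norm less than $\gamma$.
\end{theorem}

\begin{proof}
For any vector $\zeta=(x,y,x_d,v,w,z)$, multiplying out gives
\begin{equation}\label{eq:form}
\begin{aligned}
\zeta\T M\zeta=q&+2(V_1x+V_2y+V_3x_d)\T\big[Ax+A_\tau(x_d+\mu v)+B_1w-y\big]\\
&+2z\T\big[C_1x+C_{1,\tau}(x_d+\mu v)+D_{11}w-z\big],
\end{aligned}
\end{equation}
where
\begin{align*}
q&=x\T\dot Px+2x\T Py+q_+-q_-+\|z\|^2-\gamma^2\|w\|^2,\\
q_+&=\|x\|_Q^2+\tau_n^2\|y\|_R^2+\F\|y\|_S^2,\\
q_-&=\|x_d\|_Q^2+\|x-x_d\|_R^2+\|v\|_S^2.
\end{align*}
The triples $(\rho,\dot\rho,\zeta)$ for which $\|\zeta\|=1$ and both square brackets vanish form a compact set. On it, $q$ is continuous and negative. Hence there is an $\varepsilon\in(0,\gamma^2)$ such that $q\le-\varepsilon\|\zeta\|^2$ whenever both brackets vanish. They vanish along a solution of \eqref{eq:sys} if we take
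\[
y=\dot x(t),\qquad x_d=x(t-\tau_n),\qquad \mu v=x(t-\tau(t))-x(t-\tau_n),
\]
with $v=0$ when $\mu=0$.

Let $0\le a\le T$, and suppose that $x$ is absolutely continuous on $H=[a-2\tau_n,T]$ with $\dot x\in\mathcal L_2(H)$. We claim that
\begin{equation}\label{eq:compare}
\int_a^Tq_-\,dt\le\int_Hq_+\,dt,
\end{equation}
term by term. For the $Q$-terms, this is a shift of the variable. For the $R$-terms, it is Lemma~\ref{lem} for the constant function $\tau_n$, for which the factor is $\tau_n^2$, with $f=\mathbf 1_H\|\dot x\|_R$. For the $S$-terms, put $f(s)=(\mathbf 1_H\|\dot x\|_S)(s-\tau_n)$. Since $\mu\le\tau_n$,
\begin{equation}\label{eq:v}
\mu\|v(t)\|_S\le\int_{I(t)}f(s)\,ds\qquad(a\le t\le T),
\end{equation}
and Lemma~\ref{lem} applies again. Here $\eta$ is extended to $t<0$ by $\eta(0)$, which preserves \eqref{eq:rate} with the rate $\max\{1,\nu_\tau\}$ and so leaves $\F$ unchanged.

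The first two terms of $q$ are the time derivative of $\|x\|_P^2$. Integrating $q\le-\varepsilon\|\zeta\|^2$ and using \eqref{eq:compare}, we obtain
\begin{equation}\label{eq:energy}
\|x(T)\|_P^2+\int_a^T\big(\varepsilon\|\zeta\|^2+\|z\|^2-\gamma^2\|w\|^2\big)dt
\le\|x(a)\|_P^2+\int_{a-2\tau_n}^aq_+\,dt.
\end{equation}

If $\phi=0$, take $a=0$. The right side is zero, and letting $T\to\infty$ gives $\|z\|_2^2\le(\gamma^2-\varepsilon)\|w\|_2^2$.

If $w=0$, take $a=2\tau_n$. The coefficients are bounded, so Gronwall's inequality bounds $x$ and $\dot x$ on $[0,2\tau_n]$ by a fixed multiple of $\|\phi\|_\infty$. The right side of \eqref{eq:energy} is therefore at most a fixed multiple of $\|\phi\|_\infty^2$. As $P$ is uniformly positive definite on $\mathscr P$, it follows that $\|x\|_\infty\le c\|\phi\|_\infty$ and that $x,\dot x\in\mathcal L_2$. Then $\|x\|^2$ and its derivative $2x\T\dot x$ are both integrable, so $x(t)\to0$.
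\end{proof}

\subsection{State-Feedback Controller Design}

The congruence used in \cite[Theorem~2]{TSGF} turns Theorem~\ref{thm:1} into a synthesis condition. We record it for constant $\widetilde S$ and $U$.

\begin{theorem}\label{thm:2}
Let $\widetilde P:\mathscr P\to\mathbb S^n_{++}$ be continuously differentiable and let $Y:\mathscr P\to\mathbb R^{n_u\times n}$ be continuous. Let $\widetilde Q,\widetilde R,\widetilde S\in\mathbb S^n_{++}$, $U\in\mathbb R^{n\times n}$, $\lambda_2,\lambda_3\in\mathbb R$, and $\gamma>0$ be constant. Put $G=AU+B_2Y$ and $G_\tau=A_\tau U$. Suppose that, for all $\rho\in\mathscr P$ and $|\dot\rho_i|\le\nu_i$,
\begin{equation}\label{eq:syn}
\begin{bmatrix}
\Xi_{11}&\widetilde P-U+\lambda_2G\T&\widetilde R+G_\tau+\lambda_3G\T&\mu G_\tau&B_1&(C_1U+D_{12}Y)\T\\
\star&\Xi_{22}&\lambda_2G_\tau-\lambda_3U\T&\lambda_2\mu G_\tau&\lambda_2B_1&0\\
\star&\star&\Xi_{33}&\lambda_3\mu G_\tau&\lambda_3B_1&U\T C_{1,\tau}\T\\
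\star&\star&\star&-\widetilde S&0&\mu U\T C_{1,\tau}\T\\
\star&\star&\star&\star&-\gamma^2I&D_{11}\T\\
\star&\star&\star&\star&\star&-I
\end{bmatrix}\prec0,
\end{equation}
where
\begin{align*}
\Xi_{11}&=\dot{\widetilde P}-\widetilde R+\widetilde Q+G+G\T,\\
\Xi_{22}&=\tau_n^2\widetilde R+\F(\nu_\tau)\widetilde S-\lambda_2(U+U\T),\\
\Xi_{33}&=-\widetilde R-\widetilde Q+\lambda_3(G_\tau+G_\tau\T).
\end{align*}
Then $U$ is invertible, and the system \eqref{eq:sys}--\eqref{eq:rate} with $u=Y(\rho)U^{-1}x$ is asymptotically stable and has induced $\mathcal L_2$-norm less than $\gamma$.
\end{theorem}

\begin{proof}
From $\Xi_{22}\prec0$ we get $\lambda_2(U+U\T)\succ0$, so $V=U^{-1}$ exists. Set $(V_1,V_2,V_3)=(V,\lambda_2V,\lambda_3V)$, and $X=V\T\widetilde XV$ for $X=P,Q,R,S$. Multiply \eqref{eq:syn} on the right by $\operatorname{diag}(V,V,V,V,I,I)$ and on the left by its transpose. The result is \eqref{eq:lmi} with $A+B_2YV$ and $C_1+D_{12}YV$ in place of $A$ and $C_1$, so Theorem~\ref{thm:1} applies.
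\end{proof}

\begin{remark}
In \cite{TSGF}, $U$ may also depend on $\rho$. The congruence then need not produce constant $Q,R,S$, and $V\T\dot{\widetilde P}V$ need not equal $\dot P$. No claim is made here for that case.
\end{remark}

\section{Numerical Example and Discussion}\label{sec:example}

This section shows that Theorems~1 and~2 of \cite{TSGF} fail as printed, even when the scaling is the only decision variable that depends on $\rho$.

\subsection{An LPV Model with a Periodic Solution}

Let $n=n_s=2$, let $\mathscr P$ be the unit circle, and let $\nu_1=\nu_2=1$. With $\kappa=1/100$, $\rho^\perp=(-\rho_2,\rho_1)\T$, and $g=\rho^\perp+\kappa\rho$, set
\[
A=-\kappa I+\tfrac23\,g\rho\T,\qquad A_\tau=-\tfrac23\,g\rho\T.
\]
All other coefficients in \eqref{eq:sys} are zero. Take $\tau_n=\mu=\pi/3$ and the constant delay $\tau=2\pi/3$, so that $\nu_\tau=0$ and $\F=1$.

The trajectory $\rho(t)=(\cos t,\sin t)\T$ is admissible, and $\rho(t)\T(\rho(t)-\rho(t-\tau))=3/2$. Hence
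\[
A\rho(t)+A_\tau\rho(t-\tau)=-\kappa\rho(t)+g=\rho^\perp(t)=\dot\rho(t).
\]
Thus $x(t)=\rho(t)$ is a solution of norm $1$, and the system is not asymptotically stable.

\subsection{LMI Feasibility and Discussion}

Choose $\gamma=1$ and
\begin{gather*}
P=(2\kappa+\kappa^2)I,\qquad Q=\kappa^3I,\qquad R=I,\qquad S(\rho)=\tfrac1{10}I+\tfrac{12}5\rho\rho\T,\\
V_1=\kappa^2I,\qquad V_2=2I,\qquad V_3=0.
\end{gather*}
We verify \eqref{eq:lmi} at every $\rho\in\mathscr P$ by means of \eqref{eq:form}. The variables $w$ and $z$ contribute only $-\|w\|^2-\|z\|^2$, so we set them to zero. Let the subscripts $1$ and $2$ on $y$, $d$, and $v$ denote coordinates in the orthonormal basis $(\rho,\rho^\perp)$. In this basis, $S=\operatorname{diag}(5/2,1/10)$ and $g=(\kappa,1)\T$. Put
\[
d=x-x_d,\qquad b=\tfrac23(d_1-\mu v_1),\qquad N=\|d\|^2+\|v\|_S^2.
\]
The first bracket in \eqref{eq:form} is $-\kappa x+bg-y$, and the terms in $x\T y$ cancel. Since $\tau_n^2=\mu^2<11/10$,
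\begin{equation}\label{eq:ex}
\begin{aligned}
\zeta\T M\zeta\le{}&\big(2\kappa^2b\,g\T x-\kappa^3\|x\|^2\big)+\big(4\kappa by_1-\tfrac25y_1^2\big)+\big(4by_2-\tfrac{14}5y_2^2\big)\\
&-\kappa^3\|x_d\|^2-N.
\end{aligned}
\end{equation}
Completing squares bounds the sum of the three parentheses by
\[
\big(\kappa(1+\kappa^2)+10\kappa^2+\tfrac{10}7\big)b^2\le\tfrac32b^2.
\]
The Cauchy--Schwarz inequality gives $b^2\le\frac49(1+\frac25\mu^2)N\le\frac{16}{25}N$. Therefore
\[
\zeta\T M\zeta\le-\kappa^3\|x_d\|^2-\tfrac1{25}N.
\]
The right side is negative unless $x=x_d=v=0$. In that case, \eqref{eq:ex} gives $\zeta\T M\zeta\le-\frac25\|y\|^2$. So $M\prec0$ on all of $\mathscr P$, which refutes \cite[Theorem~1]{TSGF} with a parameter-dependent scaling.

For the synthesis statement, take $U=\kappa^{-2}I$, $Y=0$, $\lambda_2=2\kappa^{-2}$, $\lambda_3=0$, and $\widetilde X=\kappa^{-4}X$ for $X=P,Q,R,S$. Then \eqref{eq:syn} holds by congruence. Since $B_2=0$, no feedback removes the periodic solution, and \cite[Theorem~2]{TSGF} fails as well.

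\begin{remark}
The proof of Theorem~\ref{thm:1} needs $S$ to be constant only in \eqref{eq:v}, where a present value of $v$ is compared with past values of $\dot x$. This suggests a valid parameter-dependent form. Use continuous positive definite functions $S_+(\rho)$ in $M_{22}$ and $S_-(\rho)$ in the $(4,4)$ block, and require
\[
S_-(\rho(t))\preceq S_+(\rho(s))\qquad\text{for } s,t\ge0 \text{ with } |t-\tau_n-s|\le\mu
\]
along every admissible trajectory. Then \eqref{eq:v} holds with $S_-(\rho(t))$ on the left and $\|\dot x(\cdot)\|_{S_+(\rho(\cdot))}$ in the definition of $f$. The rest of the proof and both conclusions are unchanged.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The Shustin--Fridman constant is the average length of a union of two shifted unit intervals, and the delay rate enters the proof only to make two subsets of that union disjoint. With the resulting bound, one integration proves the stability and $\mathcal L_2$-gain criterion of \cite{TSGF} for a constant scaling matrix. No interpolation theorem, induction on zeros, small-gain theorem, or Lyapunov--Krasovskii theorem is needed. The state-feedback condition follows when its slack matrix is constant as well. The example shows that the scaling cannot be allowed to depend freely on the parameter.

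\begin{thebibliography}{10}

\bibitem{Gu}
K.~Gu, V.~L. Kharitonov, and J.~Chen, \emph{Stability of Time-Delay Systems}. Boston: Birkh\"auser, 2003.

\bibitem{FS}
E.~Fridman and U.~Shaked, ``Input--output approach to stability and $L_2$-gain analysis of systems with time-varying delays,'' \emph{Systems \& Control Letters}, vol.~55, pp. 1041--1053, 2006.

\bibitem{SF}
E.~Shustin and E.~Fridman, ``On delay-derivative-dependent stability of systems with fast-varying delays,'' \emph{Automatica}, vol.~43, no.~9, pp. 1649--1655, 2007. Preprint version: ``An improved stability method for linear systems with fast-varying delays,'' arXiv:math/0511375.

\bibitem{TSGF}
S.~Tasoujian, S.~Salavati, K.~Grigoriadis, and M.~Franchek, ``Scaled small-gain approach to robust control of LPV systems with uncertain varying delay,'' arXiv:2004.04282, 2020.

\bibitem{Fridman}
E.~Fridman, \emph{Introduction to Time-Delay Systems: Analysis and Control}. Birkh\"auser, 2014.

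\bibitem{Wu}
F.~Wu, ``State feedback control of state-delayed LPV systems using dynamic IQCs,'' arXiv:2602.15282, 2026.

\bibitem{TTSP}
A.~Talitckii, E.~S. Tognetti, P.~Seiler, and M.~M. Peet, ``A new parametric uncertainty approach to systems with time-varying delay and feedback stabilization,'' arXiv:2610.37354, 2026.

\bibitem{Schur}
I.~Schur, ``Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen,'' \emph{Journal f\"ur die reine und angewandte Mathematik}, vol.~140, pp. 1--28, 1911.

\bibitem{PS}
H.~Pfifer and P.~Seiler, ``Integral quadratic constraints for delayed nonlinear and parameter-varying systems,'' \emph{Automatica}, vol.~56, pp. 36--43, 2015.

\bibitem{ZKT}
J.~Zhang, C.~R. Knospe, and P.~Tsiotras, ``Stability of time-delay systems: Equivalence between Lyapunov and scaled small-gain conditions,'' \emph{IEEE Transactions on Automatic Control}, vol.~46, pp. 482--486, 2001.

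\end{thebibliography}

\end{document}
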